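\documentclass{amsart}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\LL}{\mathbb L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cV}{\mathcal V}
\newcommand{\cU}{\mathcal U}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\dd}{\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[The stochastic Maxwell equation with electric charge]{Exact controllability of the stochastic Maxwell equation with electric charge: an eigenvector criterion on star-shaped domains}
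\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask whether the controls of the three-dimensional stochastic Maxwell equation can steer the electric charge together with the waves. The constraint $\dv{\bf E}=0$ is dropped, and the two diffusion controls also feed the electric current through Lipschitz matrix fields $a$ and $b$. The conductivity is any bounded measurable matrix field, and all coefficients are deterministic and independent of time. The domain is Lipschitz, star-shaped about the origin and contained in $\{|x|\le M\}$. The diffusion controls act on the whole domain and a third control acts on the whole boundary. For $T>2M$, we prove that exact controllability holds if and only if $a(x)^\top$ and $b(x)^\top$ have no common real eigenvector at any point of the closed domain. Thus one coupling is never enough, whatever the conductivity, while two arbitrarily weak ones can be. For a constant scalar conductivity, multiplying an admissible pair $(a,b)$ by a small $\varepsilon$ gives a control cost of exact order $1/\varepsilon$.
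\end{abstract}

\maketitle

\section{Introduction}

An electromagnetic field has a transverse part, which travels at the speed of light, and a longitudinal part, which is determined by the charge density $\dv{\bf E}$ and does not travel. A boundary control in vacuum cannot change the charge. For this reason the classical controllability theorems for Maxwell's equations, such as those of Lagnese \cite{La}, Phung \cite{Ph} and Nicaise \cite{Ni}, are set in spaces with divergence constraints.

Sun, Wang and Yu \cite{SWY} recently treated Maxwell's equations driven by a Brownian motion. They obtained exact controllability on star-shaped domains with a boundary control $u$ and two diffusion controls $f$ and $g$, again under the constraint $\dv{\bf E}=0$. Unlike $u$, however, the control $f$ is able to create charge. In their system this charge would be a martingale, so its mean could not be moved. The situation changes if the actuators that modulate the noise also produce a mean current, however small. This suggests a question: \emph{can the same three controls then steer the whole field, charge included?}

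To state the problem, let $G\subset\R^3$ be a bounded Lipschitz domain with boundary $\Gamma$ and outer unit normal $\nu$. Put $Q=G\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. Let $W$ be a real Brownian motion on $(\Omega,\mathcal F,\mathbb P)$, with augmented natural filtration $\mathbb F=\{\mathcal F_t\}$. The spaces $L^2_{\mathcal F_T}(\Omega;\cdot)$, $L^2_{\mathbb F}(0,T;\cdot)$ and $C_{\mathbb F}([0,T];L^2(\Omega;\cdot))$ have their usual meaning \cite{LZ}. We study
\begin{equation}\label{sys}
\left\{
\begin{array}{ll}
\dd{\bf E}-\curl{\bf H}\,\dd t=(-\sigma{\bf E}+af+bg)\,\dd t+f\,\dd W(t)&\text{in }Q,\\[1mm]
\dd{\bf H}+\curl{\bf E}\,\dd t=g\,\dd W(t)&\text{in }Q,\\[1mm]
\dv{\bf H}=0&\text{in }Q,\\[1mm]
{\bf E}\times\nu=u&\text{on }\Sigma,\\[1mm]
{\bf E}(0)={\bf E}_0,\quad{\bf H}(0)={\bf H}_0&\text{in }G.
\end{array}\right.
\end{equation}
The conductivity $\sigma$ and the couplings $a,b$ are real $3\times3$ matrices depending only on $x$. There are no magnetic charges, so $\dv g=0$. No condition is placed on $\dv{\bf E}$. The system of \cite{SWY} is the case $\sigma=a=b=0$ with $\dv{\bf E}=0$.

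Diffusion controls that also enter the drift are standard in stochastic control. In finite dimensions, Peng's rank condition \cite{Pe} shows that such terms can enlarge the controllable space; see L\"u and Wang \cite{LW1} for a complete classification. They also occur in the refined stochastic wave equation \cite[Chapter 10]{LZ}. The closest result is that of Li, L\"u, Wang and Yang \cite{LLWY}, who prove exact controllability for symmetric hyperbolic systems with this control structure and bounded adapted lower order coefficients. They require $\sum_iA_i\eta_{x_i}$ to be definite for some function $\eta$, where the $A_i$ are the principal coefficients. This excludes modes of speed zero, and in particular Maxwell's equations. The lifting method of \cite{LW2} starts from a controllable deterministic equation, whereas the deterministic part of \eqref{sys} is not exactly controllable for any $\sigma$.

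The Carleman estimates in \cite{LLWY,LZ} absorb the coupling as an error term. Here this is impossible, since the conclusion is false without the coupling. A second difficulty, pointed out in \cite[Remark 3.2]{SWY}, is that exponential weights do not preserve divergence constraints.

Our results are the following. They assume that $G$ is star-shaped about the origin, that $|x|\le M$ in $G$, that $\sigma$ is bounded and measurable, and that $a,b$ are Lipschitz.
\begin{itemize}
\item If $a(x)^\top$ and $b(x)^\top$ have no common real eigenvector at any $x\in\overline G$, then \eqref{sys} is exactly controllable in every time $T>2M$. The initial and final electric fields are arbitrary square integrable fields (Theorem \ref{main}).
\item If this condition fails at one point, then even null controllability fails, in every time and whatever is done on the boundary (Theorem \ref{neg}). A real $3\times3$ matrix always has a real eigenvector, so both $f$ and $g$ must feed the current.
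\item If $\sigma$ is a constant scalar, $T>2M$, and a pair $(a,b)$ satisfying the condition is multiplied by $\varepsilon\in(0,1]$, then the cost of control is comparable to $1/\varepsilon$ (Theorem \ref{cost}).
\end{itemize}

The mechanism is as follows. At wave vector $\xi$, transverse modes oscillate with frequency $|\xi|$ and longitudinal modes do not oscillate. A coupling through $\sigma$ therefore averages out as $|\xi|\to\infty$. In the adjoint equation, $a$ and $b$ multiply white noise, which contains all frequencies equally, and so their effect persists. We extract this effect from the first Wiener chaos of the boundary observation.

Section 2 formulates the main theorem and an observability estimate. Section 3 contains a pointwise identity and a Carleman estimate for an overdetermined curl system. The observability estimate is proved in Section 4, the controllability results in Section 5, and the bounds on the cost in Section 6.

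\section{Problem formulation}

Throughout the paper $G$ is star-shaped with respect to $0\in G$, so that $x\cdot\nu\ge0$ a.e.\ on $\Gamma$, and
\[
|x|\le M\ \text{ in }G,\qquad \sigma\in L^\infty(G;\R^{3\times3}),\qquad a,b\in\operatorname{Lip}(\overline G;\R^{3\times3}).
\]
We write $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for $L^2$ norms and inner products on the natural domain of the argument. Set $\LL=(L^2(G))^3$ and
\begin{gather*}
J=\{y\in\LL:\dv y=0\text{ in }G\},\qquad V=\{y\in\LL:\curl y\in\LL,\ \nu\times y\in(L^2(\Gamma))^3\},\\
\cH=\LL\times J,\qquad\cV=V\times(V\cap J),\qquad\cU=\{u\in(L^2(\Gamma))^3:u\cdot\nu=0\}.
\end{gather*}
Let $y_\tau=(\nu\times y)\times\nu$, and let $P$ be the orthogonal projection of $\LL$ onto $J$. Its kernel is $\nabla H_0^1(G)$. For $w=(y,z)$ define
\begin{gather*}
\cA w=(\curl z,-\curl y),\qquad Lw=(\sigma^\top y,0),\qquad Kw=-(a^\top y,Pb^\top y),\\
\Pi w=(Py,z),\qquad\gamma w=(y_\tau,z_\tau).
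\end{gather*}
We abbreviate $X=({\bf E},{\bf H})$ and $F=(f,g)$.

\begin{definition}\label{sol}
Let $X_0\in\cH$, $F\in L^2_{\mathbb F}(0,T;\cH)$ and $u\in L^2_{\mathbb F}(0,T;\cU)$. A solution of \eqref{sys} is a process $X\in C_{\mathbb F}([0,T];L^2(\Omega;\cH))$ such that, for every $t\in[0,T]$ and every $\phi=(\phi_1,\phi_2)\in V\times V$ with $\phi_{1,\tau}=0$, almost surely
\begin{equation}\label{weak}
\ip{X(t)}{\phi}=\ip{X_0}{\phi}+\int_0^t\big[\ip{u}{\phi_{2,\tau}}-\ip{X}{(\cA+L)\phi}-\ip{F}{K\phi}\big]\dd s+\int_0^t\ip{F}{\phi}\,\dd W.
\end{equation}
\end{definition}

Neither side changes when $\phi_2$ is replaced by $P\phi_2$, so it suffices to test with $\phi\in\cV$. There is at most one solution, because $L$ is bounded and the test fields form a core for the skew-adjoint Maxwell operator with perfectly conducting boundary. We do not assert that every $u$ produces a solution of finite energy. Existence for the chosen controls is part of the next definition.

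\begin{definition}
System \eqref{sys} is exactly controllable at time $T$ if, for all $X_0\in\cH$ and $X_T\in L^2_{\mathcal F_T}(\Omega;\cH)$, there are controls $(F,u)$ as above for which \eqref{sys} has a solution with $X(T)=X_T$.
\end{definition}

\begin{theorem}\label{main}
Let $T>2M$. System \eqref{sys} is exactly controllable at time $T$ if and only if $a^\top$ and $b^\top$ have no common real eigenvector at any point of $\overline G$, that is,
\begin{equation}\label{C}
|\xi\times a(x)^\top\xi|+|\xi\times b(x)^\top\xi|>0\qquad\text{for all }x\in\overline G,\ \xi\in\R^3\setminus\{0\}.
\end{equation}
\end{theorem}

\begin{remark}
For currents of Hall type, $af=\alpha(x)\times f$ and $bg=\beta(x)\times g$, condition \eqref{C} says that $\alpha\times\beta$ does not vanish on $\overline G$. Among constant pairs $(a,b)\in\R^{18}$, it holds on an open set of full measure, since each direction $\xi$ excludes a subspace of codimension four. It fails whenever $a$ or $b$ vanishes at a point. In particular it fails for $a=I$, $b=0$, although $f$ then acts on the drift everywhere and in every direction.
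\end{remark}

\begin{remark}
Condition \eqref{C} does not involve $\sigma$. Hence the theorem remains true if $f\,\dd W$ is replaced by $(f+\sigma_1{\bf E})\,\dd W$ with $\sigma_1\in L^\infty(G;\R^{3\times3})$. Indeed, taking $f+\sigma_1{\bf E}$ as the new control only changes $\sigma$ into $\sigma+a\sigma_1$. We do not claim that the time $2M$ is optimal, and we do not treat random or time-dependent coefficients.
\end{remark}

Sufficiency in Theorem \ref{main} will follow from an estimate for the adjoint equation. A \emph{test process} is an It\^o process
\[
\Phi(t)=\Phi(0)+\int_0^tY\,\dd s+\int_0^tZ\,\dd W,
\]
where $\Phi(0)\in\cV_0$ and $Y,Z\in L^2_{\mathbb F}(0,T;\cV_0)$ for some finite-dimensional subspace $\cV_0\subset\cV$. Define $r,h\in L^2_{\mathbb F}(0,T;\cH)$ and $R(\Phi)\ge0$ by
\begin{equation}\label{adj}
\dd\Phi=\big((\cA+L)\Phi+r\big)\dd t+(K\Phi+h)\,\dd W,\qquad
R(\Phi)^2=\E\int_0^T\big(\|r\|^2+\|h\|^2+\|\gamma\Phi\|^2\big)\dd t .
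\end{equation}

\begin{theorem}\label{obs}
Assume \eqref{C} and $T>2M$. There is $C>0$, independent of $\cV_0$, such that every test process satisfies
\begin{equation}\label{obsineq}
\|\Phi(0)\|^2+\E\|\Phi(T)\|^2\le CR(\Phi)^2.
\end{equation}
\end{theorem}

\section{A pointwise identity and a Carleman estimate}

We first record the balance of energy and momentum, which also underlies \cite[Lemma 3.1]{SWY}. For $v=(y,z)\in\R^6$ and $\Lambda=(\Lambda_0,\Lambda')\in\R^{1+3}$, set
\[
\cT(v)=\begin{pmatrix}\frac12|v|^2&(y\times z)^\top\\ y\times z&\frac12|v|^2I-y\otimes y-z\otimes z\end{pmatrix},\qquad m_\Lambda(v)=\Lambda_0y+z\times\Lambda'.
\]
Let $P_\xi$ denote the orthogonal projection onto $\xi^\perp$.

\begin{lemma}\label{point}
Let $v=(y,z)$ and $\Lambda$ be $C^1$ functions of $(t,x)$, and put $j_1=y_t-\curl z$, $j_2=z_t+\curl y$. Then
\begin{equation}\label{id}
\begin{aligned}
\dv_{t,x}(\cT(v)\Lambda)={}&\cT(v):\nabla_{t,x}\Lambda+m_\Lambda(v)\cdot j_1+(\Lambda_0z+\Lambda'\times y)\cdot j_2\\
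&-(\Lambda'\cdot y)\dv y-(\Lambda'\cdot z)\dv z.
\end{aligned}
\end{equation}
The outward flux density of $\cT(v)\Lambda$ on $\Sigma$ is
\begin{equation}\label{flux}
\mathcal B_\Lambda(v)=\Lambda_0(y_\tau\times z_\tau)\cdot\nu+\sum_{\eta=y,z}\Big[\tfrac12(\Lambda'\cdot\nu)\big(|\eta_\tau|^2-(\eta\cdot\nu)^2\big)-(\eta\cdot\nu)(\eta_\tau\cdot\Lambda')\Big].
\end{equation}
If $|\omega|=1$, $y\cdot\omega=0$, $z=\omega\times y$ and $\hat\omega=(1,\omega)$, then
\begin{equation}\label{plane}
\cT(v)=|y|^2\,\hat\omega\otimes\hat\omega,\qquad P_\omega m_\Lambda(v)=(\Lambda\cdot\hat\omega)\,y.
\end{equation}
\end{lemma}

\begin{proof}
Use $\dv(y\times z)=z\cdot\curl y-y\cdot\curl z$ and $\curl y\times y=\dv(y\otimes y-\frac12|y|^2I)-y\dv y$. They show that the time component of $\dv_{t,x}\cT(v)$ is $y\cdot j_1+z\cdot j_2$, and that its space component is $j_1\times z+y\times j_2-y\dv y-z\dv z$. This gives \eqref{id}. Splitting $y$ and $z$ into tangential and normal parts gives \eqref{flux}. Finally, under the last hypothesis,
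\[
y\times z=|y|^2\omega,\qquad y\otimes y+z\otimes z=|y|^2P_\omega,\qquad z\times\Lambda'=(\omega\cdot\Lambda')y-(y\cdot\Lambda')\omega,
\]
which proves \eqref{plane}.
\end{proof}

Next we turn to stationary estimates. In the rest of this section,
\[
\theta=e^{\lambda\psi},\qquad\psi=e^{\kappa x_1}.
\]
We use the classical elliptic Carleman estimate; see \cite[Section 17.2]{Ho} or \cite[Section 13.5]{Ve}. Let $N$ be a real, symmetric, positive definite, Lipschitz matrix field on a closed ball $\overline{B'}$. For each sufficiently large $\kappa$ there are $C$ and $\lambda_0$ such that
\begin{equation}\label{classical}
\lambda^{3}\|\theta p\|^2\le C\|\theta\dv(N\nabla p)\|^2
\end{equation}
for all $\lambda\ge\lambda_0$ and all $p\in H^2(B')$ with compact support in $B'$.

The following consequence is of a known type (compare \cite{EY,IP}). We include a proof in the form that we need.

\begin{lemma}\label{divcurl}
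Let $B\Subset B'$ be balls, and let $N$ be a real Lipschitz matrix field on $\overline{B'}$ with positive definite symmetric part. For each sufficiently large $\kappa$ there are $C$ and $\lambda_0$ such that
\[
\lambda\|\theta y\|^2\le C\big(\|\theta\curl y\|^2+\|\theta\dv(Ny)\|^2\big),\qquad y\in C_0^\infty(B)^3,\ \lambda\ge\lambda_0.
\]
\end{lemma}

\begin{proof}
The antisymmetric part of $N$ has the form $y\mapsto n\times y$, and $\dv(n\times y)=y\cdot\curl n-n\cdot\curl y$. Terms $C\|\theta y\|^2$ can be absorbed for large $\lambda$, so we may assume that $N$ is symmetric. Fix $l\in\{1,2,3\}$. Then $\dv(N\nabla y_l)=\dv\Xi$, where
\[
\Xi_i=\sum_j\big[N_{ij}(\partial_jy_l-\partial_ly_j)-(\partial_lN_{ij})y_j\big]+\delta_{il}\dv(Ny).
\]
Let $q\in H^1_0(B')$ solve $\dv(N\nabla q)-C_1\lambda^2q=\dv\Xi$. If $C_1$ is large enough, independently of $\lambda$, testing with $\theta^2q$ gives
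\[
\|\theta\nabla q\|+\lambda\|\theta q\|\le C\|\theta\Xi\|.
\]
Take $\chi\in C_0^\infty(B')$ equal to $1$ near $\overline B$, and put $p=y_l-\chi q$. Then
\[
\dv(N\nabla p)=-C_1\lambda^2\chi q-2N\nabla\chi\cdot\nabla q-q\dv(N\nabla\chi).
\]
Thus $p\in H^2$ by elliptic regularity, and \eqref{classical} gives $\lambda^{3/2}\|\theta p\|\le C\lambda\|\theta\Xi\|$. Hence $\lambda\|\theta y_l\|^2\le C\|\theta\Xi\|^2$. Since $|\Xi|\le C(|\curl y|+|\dv(Ny)|+|y|)$, summing over $l$ proves the lemma.
\end{proof}

In the first inequality below, condition \eqref{C} replaces all information on the divergence.

\begin{theorem}\label{carl}
Assume \eqref{C}. There are $\kappa$, $C$ and $\lambda_0$ such that, for $\lambda\ge\lambda_0$,
\begin{align}
\lambda\|\theta y\|^2&\le C\big(\|\theta\curl y\|^2+\|\theta\curl(a^\top y)\|^2+\|\theta\curl(b^\top y)\|^2\big),\label{carl1}\\
\lambda\|\theta y\|^2&\le C\big(\|\theta\curl y\|^2+\|\theta\dv y\|^2\big).\label{carl2}
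\end{align}
Each inequality holds for all $y\in L^2(\R^3)^3$ supported in $\overline G$ for which the derivatives on its right-hand side, taken in $\R^3$, belong to $L^2$.
\end{theorem}

\begin{proof}
Put $c_0=I$, and let $c_1,c_2$ be Lipschitz extensions of $a^\top,b^\top$ to $\R^3$. Condition \eqref{C} persists on a compact neighbourhood $G_1$ of $\overline G$. By Friedrichs' lemma it suffices to treat smooth $y$ supported in $G_1$. Let $G_*$ be the compact set of points of $G_1$ at which $c_1$ and $c_2$ have a common eigenvector in $\mathbb C^3$. We first prove \eqref{carl1} for $y$ supported near a point $x_0\in G_1$.

\smallskip
\emph{Case 1: $x_0\in G_*$.} One of $c_1(x_0),c_2(x_0)$ has a pair of non-real eigenvalues. Otherwise the real or the imaginary part of the common eigenvector would violate \eqref{C}. We claim that there are $d_1,d_2\in\R^3$ for which the matrix
\[
N(x)\eta=d_1\times c_1(x)\eta+d_2\times c_2(x)\eta
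\]
has positive definite symmetric part at $x_0$.

Suppose not. These symmetric parts form a linear space disjoint from the open cone of positive definite matrices. By separation, this space is orthogonal to a nonzero positive semidefinite matrix $\Theta=\sum_l\eta_l\otimes\eta_l$. For $c=c_1(x_0)$ and $c=c_2(x_0)$, orthogonality means $\sum_lc\eta_l\times\eta_l=0$, that is, $c\Theta=\Theta c^\top$. Hence the range of $\Theta$ is invariant under both matrices. On this range both are self-adjoint for the inner product $(\Theta p,\Theta q)\mapsto p\cdot\Theta q$, so their restrictions have only real eigenvalues. One of the two matrices has just one real eigenvalue, counted with multiplicity. The range is therefore a line, which contradicts \eqref{C}. This proves the claim.

Now $\dv(Ny)=-d_1\cdot\curl(c_1y)-d_2\cdot\curl(c_2y)$. So Lemma \ref{divcurl} gives \eqref{carl1} on a ball about $x_0$ for every large $\kappa$, and the ball does not depend on $\kappa$. Cover $G_*$ by finitely many such balls. Fix $\kappa$ large enough for all of them and for \eqref{carl2}, which is Lemma \ref{divcurl} with $N=I$.

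\smallskip
\emph{Case 2: $x_0\notin G_*$.} By homogeneity and compactness,
\[
|\zeta|^2|\eta|^2\le C\sum_{j=0}^2|\zeta\times c_j(x_0)\eta|^2,\qquad\zeta,\eta\in\mathbb C^3.
\]
Put $Y=\theta y$ and apply Plancherel's theorem with $\zeta=i\xi-\lambda\nabla\psi(x_0)$. This gives
\[
\|\nabla Y\|+\lambda\|Y\|\le C\sum_j\big\|(\nabla-\lambda\nabla\psi(x_0))\times c_j(x_0)Y\big\|.
\]
Suppose that $y$ is supported within distance $\delta$ of $x_0$. The $j$th field on the right then differs from $\theta\curl(c_jy)$ by at most $C\delta(\|\nabla Y\|+\lambda\|Y\|)+C\|Y\|$ in norm. For small $\delta$ and large $\lambda$ this error is absorbed, and \eqref{carl1} follows.

\smallskip
Finally, use a finite partition of unity on $G_1$. The commutators contribute $C\|\theta y\|^2$, which is absorbed for large $\lambda$.
\end{proof}

\section{Proof of the observability estimate}

\subsection{Energy estimates and projections}
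Smooth fields are dense in $V$ \cite{BBCD}, so Green's formula holds on $\cV$. With $\gamma_\pm w=(y_\tau\pm\nu\times z)/\sqrt2$, it gives
\begin{equation}\label{green}
2\ip{\cA w}{w}=\|\gamma_+w\|^2-\|\gamma_-w\|^2,\qquad\|\gamma w\|^2=\|\gamma_+w\|^2+\|\gamma_-w\|^2.
\end{equation}
Let $A$ be the restriction of $\cA$ to $\{w\in\cV:\gamma_+w=0\}$. This is the Maxwell operator with the Silver--M\"uller boundary condition, and it is dissipative. To solve $w-Aw=(j_1,j_2)\in\cH$, take $y\in V$ from the Lax--Milgram problem
\[
\ip{y}{\eta}+\ip{\curl y}{\curl\eta}+\ip{y_\tau}{\eta_\tau}=\ip{j_1}{\eta}+\ip{j_2}{\curl\eta},\qquad\eta\in V,
\]
and put $z=j_2-\curl y$. Thus $A$ generates a contraction semigroup on $\cH$. The same argument applies to $-\cA$ on $\{\gamma_-w=0\}$, which by the polarized form of \eqref{green} is therefore $A^*$.

Let $w$ be a mild solution of $w'=Aw+j$ with $j\in L^2(0,T;\cH)$. Approximation by classical solutions defines $\gamma_-w\in L^2(0,T;\cU)$ and gives
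\begin{equation}\label{energy}
\|w(t)\|^2+\int_s^t\|\gamma_-w\|^2=\|w(s)\|^2+2\int_s^t\ip{j}{w},\qquad 0\le s\le t\le T.
\end{equation}
For a real function $k\in L^\infty(0,\infty)$ and $w^0\in\cH$, solve
\begin{equation}\label{det}
w'=(A+L+k(t)K)w,\qquad w(0)=w^0,
\end{equation}
and set $\Psi_T^kw^0=\gamma_-w|_{(0,T)}$. This defines a bounded operator $\Psi^k_T:\cH\to L^2(0,T;\cU)$. Write $\Psi_T=\Psi^0_T$ and $S(t)=e^{t(A+L)}$. By \eqref{energy} and Gronwall's inequality,
\begin{equation}\label{back}
\|w^0\|\le C\big(\|S(t)w^0\|+\|\Psi_Tw^0\|\big),\qquad0\le t\le T.
\end{equation}

\begin{lemma}\label{compare}
Let $v\in H^1(0,T;\cV)$, and let $w$ solve \eqref{det} with $w^0=v(0)$. Then
\[
\sup_{t\le T}\|v(t)-w(t)\|^2+\|\Psi^k_Tv(0)\|^2\le C_k\int_0^T\big(\|v'-(\cA+L+kK)v\|^2+\|\gamma v\|^2\big)\dd t.
\]
\end{lemma}

\begin{proof}
Put $d=v-w$ and $j=v'-(\cA+L+kK)v$. Approximating $w$ by classical solutions and using \eqref{green}, we get
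\[
\|d(t)\|^2+\int_0^t\|\gamma_-d\|^2=\int_0^t\big(\|\gamma_+v\|^2+2\ip{j+(L+kK)d}{d}\big).
\]
Apply Gronwall's inequality and write $\gamma_-w=\gamma_-v-\gamma_-d$.
\end{proof}

Let $\tilde y$ denote the extension of $y$ by zero to $\R^3$, and put $\|y\|_{-1}=\|\tilde y\|_{H^{-1}(\R^3)}$. A bounded sequence in $\LL$ tends weakly to zero if and only if it tends to zero in this norm. Let $P_0$ be the Fourier multiplier on $\R^3$ with symbol $P_\xi$.

\begin{lemma}\label{proj}
For $y\in\LL$ we have $\|P_0\tilde y\|\le\|Py\|\le C\|P_0\tilde y\|$. In particular, $Py=0$ if and only if $\curl\tilde y=0$. If $\rho\in C^1(\overline G)$, then $\rho P-P\rho$ is compact on $\LL$.
\end{lemma}

\begin{proof}
The first inequality holds because $y-Py$ extends by zero to a gradient. For the second, write $\tilde y=P_0\tilde y+\nabla q$. Let $B\supset\overline G$ be a ball centred at $0$. Since $G$ is star-shaped, $B\setminus\overline G$ is a connected Lipschitz domain, and there $\nabla q=-P_0\tilde y$. After subtracting a constant, $q|_{B\setminus\overline G}$ has an extension $q_1$ with $\|q_1\|_{H^1(B)}\le C\|P_0\tilde y\|$. Then $q-q_1\in H_0^1(G)$, so $\|Py\|\le\|y-\nabla(q-q_1)\|\le C\|P_0\tilde y\|$.

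For $p\in H^1_0(G)$ we have $P(\rho\nabla p)=-P(p\nabla\rho)$. Hence $P\rho(I-P)$ is compact, and so is its adjoint. The commutator is the difference of these two operators.
\end{proof}

We also use the H-measures of Tartar \cite{Ta} and G\'erard \cite{Ge}. Let $v_n\rightharpoonup0$ in $L^2(\R^d)^m$, with supports in a fixed compact set. Along a subsequence there is a finite, nonnegative Hermitian matrix measure $\boldsymbol\mu$ on $\R^d\times\mathbb S^{d-1}$ such that
\[
\ip{q(D)(N_1v_n)}{N_2v_n}\longrightarrow\int\operatorname{tr}(N_2^*qN_1\,\dd\boldsymbol\mu)
\]
for all continuous matrix fields $N_1,N_2$ and all matrix symbols $q$ that are continuous on the sphere and homogeneous of degree zero. The \emph{localization principle} concerns a homogeneous first order operator $\mathcal D(\partial)$ with constant coefficients. It states that if $\mathcal D(\partial)v_n$ is precompact in $H^{-1}_{\rm loc}(O)$ for an open set $O$, then $\mathcal D(\xi)\boldsymbol\mu=0$ over $O$.

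\subsection{High frequencies}
Without noise, the boundary observes the transverse part of the field at high frequency.

\begin{proposition}\label{trans}
Let $T>2M$. If $w_n^0\rightharpoonup0$ in $\cH$ and $\Psi_Tw^0_n\to0$, then $\Pi w_n^0\to0$ strongly.
\end{proposition}

\begin{proof}
We may pass to subsequences. Write $S(t)w_n^0=v_n+(p_n,0)$, where $v_n=(y_n,z_n)=\Pi S(t)w_n^0$. The elements of $\ker\Pi$ have zero tangential traces and lie in $\ker A\cap\ker A^*$. Hence $\Pi$ commutes with $e^{tA}$, and
\[
v_n'=Av_n+(j_n,0),\qquad j_n=P\sigma^\top(y_n+p_n),\qquad p_n'=(I-P)\sigma^\top(y_n+p_n).
\]
So $v_n$ is bounded in $C([0,T];J\times J)$ and $p_n$ is bounded in $H^1(0,T;\LL)$. Moreover $v_n(t)\rightharpoonup0$ for each $t$, and $\|\gamma v_n\|_{L^2(\Sigma)}=\|\Psi_Tw_n^0\|\to0$.

\smallskip
\emph{Step 1: normal traces.} Since $G$ is Lipschitz, there is a smooth field $\Lambda'(x)$ with $\Lambda'\cdot\nu\ge c>0$ a.e.\ on $\Gamma$. Integrating \eqref{id} for $\Lambda=(0,\Lambda')$ and a smooth stationary $v=(y,0)$ gives
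\[
\|y\cdot\nu\|_{L^2(\Gamma)}\le C(\|y\|+\|\curl y\|+\|\dv y\|+\|y_\tau\|).
\]
On a bounded Lipschitz domain, $C^\infty(\overline G)^3$ is dense in the space defined by the norm on the right \cite{CD}. Thus fields in $V\cap J$ have normal traces in $L^2(\Gamma)$, and the spatial integrations by parts behind \eqref{id} are valid for them. Consequently, classical solutions of $v'=Av+(j,0)$ with values in $J\times J$ satisfy
\begin{equation}\label{intid}
\Big[\int_G(\cT(v)\Lambda)_0\,\dd x\Big]_0^T+\int_\Sigma\mathcal B_\Lambda(v)=\int_Q\big(\cT(v):\nabla_{t,x}\Lambda+m_\Lambda(v)\cdot j\big)
\end{equation}
for all $\Lambda\in C^1(\overline Q)^4$. Taking $\Lambda=(0,\Lambda')$ again, we find
\[
\int_\Sigma\big((y\cdot\nu)^2+(z\cdot\nu)^2\big)\le C\Big(\sup_t\|v(t)\|^2+\|j\|^2_{L^2(Q)}+\|\gamma v\|^2_{L^2(\Sigma)}\Big).
\]
By approximation, this bound and \eqref{intid} extend to mild solutions. In particular, the normal traces of $y_n$ and $z_n$ are bounded in $L^2(\Sigma)$.

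For $\eta\in V\cap J$ we have $\curl\tilde\eta=\widetilde{\curl\eta}-(\nu\times\eta)\,\dd\Gamma$ and $\dv\tilde\eta=-(\eta\cdot\nu)\,\dd\Gamma$. Therefore, in $O=(0,T)\times\R^3$, each of
\begin{equation}\label{four}
\partial_t\tilde y_n-\curl\tilde z_n,\qquad\partial_t\tilde z_n+\curl\tilde y_n,\qquad\dv\tilde y_n,\qquad\dv\tilde z_n
\end{equation}
is the sum of a function bounded in $L^2(Q)$ and a surface density bounded in $L^2(\Sigma)$. The trace map $H^1\to L^2(\Sigma)$ is compact, so these sequences are precompact in $H^{-1}_{\rm loc}(O)$.

\smallskip
\emph{Step 2: absence of resonance.} We claim that if $q_n$ is bounded in $H^1(0,T;\LL\times\LL)$, then
\begin{equation}\label{nonres}
\sup_{t\le T}\Big|\int_0^t\ip{v_n}{q_n}\,\dd s\Big|\longrightarrow0.
\end{equation}
Let $\chi\in C_0^\infty(0,T)$. By the description of \eqref{four}, the two components of $\int\chi\tilde v_n\,\dd t$ have curl and divergence precompact in $H^{-1}(\R^3)$. They are supported in $\overline G$ and tend weakly to zero, so they tend to zero in $L^2$. By density, $\int\chi v_n\,\dd t\to0$ strongly for every $\chi\in L^2(0,T)$.

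Now expand $q_n$ in a cosine series on $(0,T)$. The tail beyond index $l$ has $L^2$ norm $O(1/l)$ uniformly in $n$. For fixed $t$, the contribution of each remaining term tends to zero by what we just proved. The integrals in \eqref{nonres} are uniformly Lipschitz in $t$, and the claim follows.

\smallskip
\emph{Step 3: the limit measure.} Let $\boldsymbol\mu$ be an H-measure of $\tilde v_n$ in $\R^{1+3}$, with dual variables $(\xi_0,\xi)$. By \eqref{four} and the localization principle, its range over $O$ consists of vectors $(y,z)$ with
\[
\xi_0y=\xi\times z,\qquad\xi_0z=-\xi\times y,\qquad\xi\cdot y=\xi\cdot z=0.
\]
This holds also over $\Sigma$. A nonzero solution requires $|\xi_0|=|\xi|$, and then $y\cdot\omega=0$ and $z=\omega\times y$, where $\omega=-\xi/\xi_0$. Let $\mu=\frac12\operatorname{tr}\boldsymbol\mu$, restricted over $O$. Apply \eqref{plane} to real and imaginary parts. For smooth $\rho$ and $\Lambda$ vanishing near $t=0$ and $t=T$, we obtain
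\begin{equation}\label{limits}
\begin{gathered}
\int_Q\rho^2|y_n|^2\to\int\rho^2\dd\mu,\qquad
\int_Q\cT(v_n):\nabla_{t,x}\Lambda\to\int\hat\omega\otimes\hat\omega:\nabla_{t,x}\Lambda\,\dd\mu,\\
\limsup_n\int_0^T\|P_0m_\Lambda(\tilde v_n)\|^2\dd t\le\int(\Lambda\cdot\hat\omega)^2\dd\mu.
\end{gathered}
\end{equation}
For the last inequality, bound $P_\xi$ above by the continuous symbol $\eta P_\xi+(1-\eta)I$. Here $\eta\in C(\mathbb S^3;[0,1])$ equals $1$ where $|\xi_0|=|\xi|$ and vanishes near $\xi=0$.

\smallskip
\emph{Step 4: a weighted multiplier.} Choose $\beta\in(0,1)$ and $\delta>0$ with $M^2-\beta T^2/4<-2\delta$. Set
\[
\ell=|x|^2-\beta(t-T/2)^2,\qquad\dot\ell=\hat\omega\cdot\nabla_{t,x}\ell.
\]
Choose $\chi\in C_0^\infty(0,T)$ equal to $1$ near $T/2$, such that $\ell\le-2\delta$ for $x\in\overline G$ and $t\in\operatorname{supp}\chi'$. For fixed $\lambda>0$, put $\rho=\chi e^{\lambda\ell}$ and use \eqref{intid} with $\Lambda=\rho^2\nabla_{t,x}\ell$.

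We have $\Lambda'\cdot\nu=2\rho^2x\cdot\nu\ge0$. The tangential traces of $v_n$ tend to zero and its normal traces are bounded. So \eqref{flux} gives $\limsup\int_\Sigma\mathcal B_\Lambda(v_n)\le0$.

In the source term, $\int_Qm_\Lambda(v_n)\cdot P\sigma^\top p_n\to0$ by \eqref{nonres}. Write $m_\Lambda(v_n)=\rho m_n$, where $m_n=m_{\rho\nabla_{t,x}\ell}(v_n)$. The commutator in Lemma \ref{proj} is compact for each $t$, so dominated convergence gives
\[
\int_Q\rho m_n\cdot P\sigma^\top y_n=\int_QPm_n\cdot\rho\sigma^\top y_n+o(1).
\]
By Lemma \ref{proj} and \eqref{limits}, the upper limit of its absolute value is at most
\[
C\Big(\int\rho^2\dot\ell^2\dd\mu\Big)^{1/2}\Big(\int\rho^2\dd\mu\Big)^{1/2}\le2\lambda\int\rho^2\dot\ell^2\dd\mu+\frac C\lambda\int\rho^2\dd\mu,
\]
with constants independent of $\lambda$. On the other hand,
\[
\hat\omega\otimes\hat\omega:\nabla_{t,x}\Lambda=\rho^2(2\lambda\dot\ell^2+2-2\beta)+2\chi\chi'e^{2\lambda\ell}\dot\ell.
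\]
Letting $n\to\infty$ in \eqref{intid}, we conclude that
\[
(2-2\beta-C/\lambda)\int\chi^2e^{2\lambda\ell}\dd\mu\le Ce^{-4\lambda\delta}.
\]
For $t$ near $T/2$ we have $\chi=1$ and $\ell\ge-\delta$. Letting $\lambda\to\infty$ shows that $\mu$ vanishes there. Hence $v_n\to0$ in $L^2(I;\cH)$ for some interval $I$ around $T/2$.

\smallskip
\emph{Step 5: return to $t=0$.} By \eqref{energy} and \eqref{nonres},
\[
\|v_n(s)\|^2\le\|v_n(t)\|^2+C\int_s^t\|v_n\|^2+o(1),
\]
uniformly in $s\le t$. Gronwall's inequality gives $\|v_n(0)\|^2\le C\|v_n(t)\|^2+o(1)$. Averaging over $t\in I$ finishes the proof.
\end{proof}

Under \eqref{C}, the longitudinal part of $w$ is recovered by observing $Kw$ as well.

\begin{proposition}\label{two}
Assume \eqref{C} and $T_1>2M$. Then
\begin{equation}\label{twoineq}
\|w\|\le C\big(\|\Psi_{T_1}w\|+\|\Psi_{T_1}Kw\|+\|w\|_{-1}\big),\qquad w\in\cH.
\end{equation}
\end{proposition}

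\begin{proof}
Suppose that $w_n=(y_n,z_n)$ has norm one and that the three norms on the right tend to zero. Then $w_n$ and $Kw_n$ tend weakly to zero. Applying Proposition \ref{trans} to both sequences, we see that $z_n$, $Py_n$, $Pa^\top y_n$ and $Pb^\top y_n$ tend to zero strongly. By Lemma \ref{proj}, an H-measure $\boldsymbol\mu$ of $\tilde y_n$ in $\R^3$ satisfies
\[
\int_{\overline G\times\mathbb S^2}\operatorname{tr}\big((P_\xi+aP_\xi a^\top+bP_\xi b^\top)\,\dd\boldsymbol\mu\big)=0.
\]
The matrix $P_\xi+aP_\xi a^\top+bP_\xi b^\top$ is positive definite by \eqref{C}. So $\boldsymbol\mu=0$, and $y_n\to0$ along a subsequence. This is a contradiction.
\end{proof}

\subsection{Invisible states}
We follow the compactness--uniqueness scheme of \cite{BLR}, applied to two generators at once.

\begin{proposition}\label{uc}
Assume \eqref{C} and $T>2M$. Then
\[
\cN_T:=\{w\in\cH:\Psi_T^kw=0\text{ for all }k\in L^\infty(0,\infty)\}=\{0\}.
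\]
\end{proposition}

\begin{proof}
Put $S_1(t)=e^{t(A+L+K)}$. Concatenating functions $k$ shows that $S(t)$ and $S_1(t)$ map $\cN_T$ into $\cN_{T-t}$. Let $w\in\cN_T$ and $2M<T_1<T$. By Duhamel's formula, $(S_1(t)w-S(t)w)/t\to Kw$ as $t\downarrow0$. Therefore $\Psi_{T_1}w=\Psi_{T_1}Kw=0$, and \eqref{twoineq} gives $\|w\|\le C\|w\|_{-1}$. Thus $\cN_T$ is finite-dimensional for every $T>2M$.

These spaces decrease with $T$. Hence there are $2M<T'<T''<T$ with $\cN_{T'}=\cN_{T''}=:\cN$. The space $\cN$ contains $\cN_T$ and is invariant under both semigroups. Being finite-dimensional, it lies in $D(A)$ and is invariant under $A+L$ and $K$. For $w\in\cN$, the continuous function $\gamma_-S(t)w$ vanishes, so $\gamma w=0$. We extend the elements of $\cN$ by zero. Since their tangential traces vanish, this extension commutes with $\curl$.

Let $(y_i,z_i)$ be a basis of $\cN$. Put $\zeta_i=\curl y_i$ and $\varrho^2=\sum_i(|y_i|^2+|\zeta_i|^2)$. If $(y,z)\in\cN$, then $y$ and $\curl z+\sigma^\top y$ are linear combinations of the $y_i$. Hence
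\begin{equation}\label{ptw}
|\curl y|+|\curl z|\le C\varrho\qquad\text{a.e.\ in }\R^3,
\end{equation}
with $C$ depending on $(y,z)$. Apply this to $(A+L)(y_i,z_i)$, whose second component is $-\zeta_i$, and to $K(y_i,z_i)$. Since $(I-P)b^\top y_i$ extends by zero to a gradient, we obtain in $\R^3$
\[
|\curl y_i|+|\curl(a^\top y_i)|+|\curl(b^\top y_i)|+|\curl\zeta_i|\le C\varrho,\qquad\dv\zeta_i=0.
\]
Now use \eqref{carl1} for $y_i$ and \eqref{carl2} for $\zeta_i$. Summing gives $\lambda\|\theta\varrho\|^2\le C\|\theta\varrho\|^2$ for all large $\lambda$, so $\varrho=0$. Every element of $\cN$ is therefore of the form $(0,z)$, with $\curl z=0$ in $\R^3$ by \eqref{ptw}. Lemma \ref{proj} gives $z=Pz=0$.
\end{proof}

\subsection{The stochastic estimate}
We pass from \eqref{adj} to deterministic equations by testing against stochastic exponentials and Wiener integrals, as in the Wiener chaos method \cite{LR}.

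\begin{proof}[Proof of Theorem \ref{obs}]
Write $R=R(\Phi)$ and $w(t)=S(t)\Phi(0)$. It\^o's formula, \eqref{green} and Gronwall's inequality give
\begin{equation}\label{forward}
\E\|\Phi(T)\|^2\le C(\|\Phi(0)\|^2+R^2).
\end{equation}
It remains to prove that $\|\Phi(0)\|\le CR$.

\smallskip
\emph{Step 1: weighted means.} For $k\in L^\infty(0,\infty)$, let $\mathcal E(t)=\exp(\int_0^tk\,\dd W-\frac12\int_0^tk^2\dd s)$ and $v(t)=\E[\mathcal E(t)\Phi(t)]$. By It\^o's formula,
\[
v'=(\cA+L+kK)v+\E[\mathcal E(r+kh)],\qquad\gamma v=\E[\mathcal E\gamma\Phi],\qquad v(0)=\Phi(0).
\]
Lemma \ref{compare} gives the following bounds, the second by taking $k=0$:
\begin{equation}\label{means}
\|\Psi_T^k\Phi(0)\|\le C_kR,\qquad\sup_{t\le T}\|\E\Phi(t)-w(t)\|\le CR.
\end{equation}

\smallskip
\emph{Step 2: the first chaos.} Let $\eta$ be a square integrable random variable in a separable Hilbert space. Define its first chaos kernel $s\mapsto D_s\eta$ by
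\[
\int_0^Tk(s)D_s\eta\,\dd s=\E\Big[\eta\int_0^Tk\,\dd W\Big],\qquad k\in L^2(0,T).
\]
This kernel is deterministic, and Bessel's inequality gives $\int_0^T\|D_s\eta\|^2\dd s\le\E\|\eta\|^2$. The map $D$ commutes with bounded deterministic operators and with time integrals. If $\eta$ is $\mathcal F_t$-measurable, then $D_s\eta=0$ for $s>t$. Together with It\^o's isometry, these facts give, for a.e.\ $s<t$,
\[
D_s\Phi(t)=v_s(t):=\E Z(s)+\int_s^tD_sY(t')\,\dd t'.
\]
The operators $\cA$ and $\gamma$ are bounded on $\cV_0$. So, for a.e.\ $s$, the function $v_s\in H^1(s,T;\cV_0)$ satisfies
\[
v_s'=(\cA+L)v_s+D_sr,\qquad\gamma v_s=D_s\gamma\Phi.
\]
Fix $T_1\in(2M,T)$ and put $\delta=T-T_1$. Apply Lemma \ref{compare} with $k=0$ to $v_s$ on $(s,s+T_1)$, and integrate over $s\in(0,\delta)$. By Bessel's inequality,
\[
\int_0^\delta\|\Psi_{T_1}\E Z(s)\|^2\dd s\le C\int_0^T\!\!\int_0^T\big(\|D_sr(t)\|^2+\|D_s\gamma\Phi(t)\|^2\big)\dd s\,\dd t\le CR^2.
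\]
Now $\E Z=Kw+K(\E\Phi-w)+\E h$. Also $\|\Psi_{T_1}w(s)\|\le\|\Psi_T\Phi(0)\|$ for $s\le\delta$. With \eqref{means}, this yields
\begin{equation}\label{chaos}
\int_0^\delta\big(\|\Psi_{T_1}w(s)\|^2+\|\Psi_{T_1}Kw(s)\|^2\big)\dd s\le CR^2.
\end{equation}

\smallskip
\emph{Step 3: conclusion.} Apply \eqref{twoineq} to $w(s)$ and integrate in $s$. By \eqref{back}, \eqref{means} and \eqref{chaos},
\begin{equation}\label{compact}
\|\Phi(0)\|^2\le CR^2+C\int_0^\delta\|S(s)\Phi(0)\|_{-1}^2\,\dd s.
\end{equation}
Suppose that there are test processes with $\|\Phi_n(0)\|=1$ and $R(\Phi_n)\to0$. By \eqref{means}, every weak limit point of $\Phi_n(0)$ lies in $\cN_T$. So $\Phi_n(0)\rightharpoonup0$ by Proposition \ref{uc}. By dominated convergence, the right-hand side of \eqref{compact} then tends to zero, which is a contradiction.
\end{proof}

\section{Controllability}

\begin{proof}[Proof of sufficiency in Theorem \ref{main}]
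Fix $X_0$ and $X_T$. By Theorem \ref{obs}, the linear functional
\[
(r,h,\gamma\Phi)\longmapsto\E\ip{X_T}{\Phi(T)}-\ip{X_0}{\Phi(0)}
\]
is well defined and bounded on the subspace of $L^2_{\mathbb F}(0,T;\cH\times\cH\times\cU^2)$ arising from test processes. By the Riesz theorem there is a triple $(X,F,U)$ in that Hilbert space such that, for every test process,
\begin{equation}\label{riesz}
\E\ip{X_T}{\Phi(T)}-\ip{X_0}{\Phi(0)}=\E\int_0^T\big(\ip{X}{r}+\ip{F}{h}+\ip{U}{\gamma\Phi}\big)\dd t.
\end{equation}
For $\phi\in\cV$ define
\[
x_\phi(t)=\ip{X_0}{\phi}+\int_0^t\big[\ip{U}{\gamma\phi}-\ip{X}{(\cA+L)\phi}-\ip{F}{K\phi}\big]\dd s+\int_0^t\ip{F}{\phi}\,\dd W.
\]
Take $\Phi=m\phi$, where $\dd m=m_1\dd t+m_2\dd W$ with $m_1,m_2\in L^2_{\mathbb F}(0,T;\R)$. Comparing \eqref{riesz} with It\^o's formula for $mx_\phi$ gives
\[
\E\big[m(T)\big(\ip{X_T}{\phi}-x_\phi(T)\big)\big]=\E\int_0^Tm_1\big(\ip{X}{\phi}-x_\phi\big)\dd t.
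\]
With $m_1=0$, the martingale representation theorem shows that $x_\phi(T)=\ip{X_T}{\phi}$. Varying $m_1$ then shows that $x_\phi=\ip{X}{\phi}$ a.e.\ in $(0,T)\times\Omega$.

It remains to check continuity in $\cH$. For $\phi\in D(A^*)$ we have $-\cA\phi=A^*\phi$, and $\gamma\phi$ is a bounded linear function of $\gamma_+\phi$. Hence $\ip{U}{\gamma\phi}=\ip{U_+}{\gamma_+\phi}$ for some $U_+\in L^2_{\mathbb F}(0,T;\cU)$ independent of $\phi$. So $X$ is a weak solution of
\[
\dd X=(AX+j+\gamma_+^*U_+)\,\dd t+F\,\dd W,\qquad X(0)=X_0,
\]
with $j=-L^*X-K^*F\in L^2_{\mathbb F}(0,T;\cH)$. By \eqref{green}, $\int_0^T\|\gamma_+e^{tA^*}\phi\|^2\dd t\le\|\phi\|^2$. This means that $\gamma_+^*$ is an admissible control operator, so convolution with $e^{tA}\gamma_+^*$ is bounded from $L^2(0,T;\cU)$ to $C([0,T];\cH)$ \cite[Sections 4.2 and 4.4]{TW}. The variation of constants formula therefore defines a weak solution in $C_{\mathbb F}([0,T];L^2(\Omega;\cH))$. By uniqueness of weak solutions, it agrees with $X$ almost everywhere.

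For this version, $\ip{X(t)}{\phi}=x_\phi(t)$ for all $t$ and all $\phi\in\cV$. Hence \eqref{weak} holds with $u$ equal to the second component of $U$, and $X(T)=X_T$.
\end{proof}

Necessity follows from a stronger statement, in which no boundary condition is imposed.

\begin{theorem}\label{neg}
Suppose that \eqref{C} fails, and let $T>0$. Then there is $X_0\in\cH$ with the following property: if $X\in C_{\mathbb F}([0,T];L^2(\Omega;\cH))$ and $F\in L^2_{\mathbb F}(0,T;\cH)$ satisfy \eqref{weak} for all $\phi\in C_0^\infty(G)^6$, then $\E\|X(T)\|^2>0$.
\end{theorem}

\begin{proof}
Suppose not. The triples $(X_0,X,F)$ that satisfy these identities and $X(T)=0$ form a Banach space, and its projection to $X_0\in\cH$ is onto. By the open mapping theorem, each $X_0$ admits such a pair $(X,F)$ of norm at most $C\|X_0\|$.

For real $\varsigma$ and $\alpha$, let $\dd m=\varsigma m\,\dd t-\alpha m\,\dd W$ with $m(0)=1$. It\^o's formula for $m\ip{X}{\phi}$ gives
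\begin{equation}\label{pair}
\ip{X_0}{\phi}=\E\int_0^Tm\big[\ip{X}{(\cA+L-\varsigma)\phi}+\ip{F}{(K+\alpha)\phi}\big]\dd t.
\end{equation}
Choosing $X_0=(\phi_1,0)$, we obtain
\begin{equation}\label{hautus}
\|\phi_1\|\le C\big(\|(\cA+L-\varsigma)\phi\|+\|(K+\alpha)\phi\|\big),\qquad\phi\in C_0^\infty(G)^6,
\end{equation}
where $C$ is uniform for $(\varsigma,\alpha)$ in bounded sets.

Since \eqref{C} fails, there are $x_0\in\overline G$, a unit vector $\xi$ and real numbers $\alpha,\alpha'$ with $a(x_0)^\top\xi=\alpha\xi$ and $b(x_0)^\top\xi=\alpha'\xi$. Let $x_*\in G$ be a Lebesgue point of $\sigma$. Put $\varsigma=\xi\cdot\sigma(x_*)^\top\xi$, so that $|\varsigma|\le\|\sigma\|_\infty$. The vector $(\varsigma-\sigma(x_*)^\top)\xi$ is orthogonal to $\xi$, and hence equals $\xi\times\eta$ for some $\eta\in\R^3$. For $\chi\in C_0^\infty(G)$, set
\[
p_n=n^{-1}\chi\sin(n\xi\cdot x),\qquad\phi^n=(\nabla p_n,\,p_n\eta).
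\]
Since $P\nabla p_n=0$, we have
\begin{align*}
(\cA+L-\varsigma)\phi^n&=\big(\nabla p_n\times\eta+(\sigma^\top-\varsigma)\nabla p_n,\ -\varsigma p_n\eta\big),\\
(K+\alpha)\phi^n&=\big((\alpha-a^\top)\nabla p_n,\ \alpha p_n\eta+P(\alpha'-b^\top)\nabla p_n\big).
\end{align*}
In $L^2$, $p_n\to0$ and $\nabla p_n=\chi\cos(n\xi\cdot x)\xi+o(1)$. Letting $n\to\infty$ in \eqref{hautus} gives
\[
\|\chi\|\le C\big(\|\chi(\sigma-\sigma(x_*))\|+\|\chi(a-a(x_0))\|+\|\chi(b-b(x_0))\|\big),
\]
with $C$ independent of $\chi$ and $x_*$. Take for $\chi$ a fixed bump function rescaled to shrink to $x_*$. In the limit,
\[
1\le C\big(|a(x_*)-a(x_0)|+|b(x_*)-b(x_0)|\big).
\]
This is false for Lebesgue points $x_*$ close to $x_0$.
\end{proof}

This completes the proof of Theorem \ref{main}. Taking $a=b=0$ and $F=0$ in Theorem \ref{neg}, we also see that no bounded conductivity $\sigma(x)$ makes the deterministic Maxwell system null controllable in $\cH$ from the boundary.

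\section{The cost of weak coupling}

Replace $(a,b)$ in \eqref{sys} by $(\varepsilon a,\varepsilon b)$, so that $K$ becomes $\varepsilon K$. Condition \eqref{C} is unchanged for $\varepsilon>0$ and fails for $\varepsilon=0$. Let $\mathcal C(\varepsilon)$ be the infimum of the constants $c$ such that every $X_0$ can be steered to every $X_T$ with
\[
\E\int_0^T(\|f\|^2+\|g\|^2+\|u\|^2)\,\dd t\le c^2\big(\|X_0\|^2+\E\|X_T\|^2\big).
\]

\begin{theorem}\label{cost}
Assume \eqref{C}, $T>2M$ and $\sigma=\sigma_0I$ with $\sigma_0\in\R$. There is $C>0$ such that
\[
C^{-1}\varepsilon^{-1}\le\mathcal C(\varepsilon)\le C\varepsilon^{-1},\qquad0<\varepsilon\le1.
\]
\end{theorem}

\begin{proof}
For the lower bound, take $X_T=0$ and $X_0=\phi=(\nabla p,0)$ with $0\ne p\in C_0^\infty(G)$. Then $(\cA+L-\sigma_0)\phi=0$. So \eqref{pair}, with $\varsigma=\sigma_0$ and $\alpha=0$, gives $\|\phi\|\le C\varepsilon\|F\|_{L^2_{\mathbb F}(0,T;\cH)}$.

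For the upper bound, fix $T_1\in(2M,T)$. We first show that
\begin{equation}\label{kernel}
\Psi_{T_1}w=0\quad\Longrightarrow\quad\Pi w=0.
\end{equation}
Now $L$ commutes with $\Pi$, so $\Psi_{T_1}w=\Psi_{T_1}\Pi w$. By Proposition \ref{trans}, the spaces $\Pi\cH\cap\ker\Psi_t$ are finite-dimensional for $t>2M$. As in the proof of Proposition \ref{uc}, one of them with $t<T_1$ is invariant under $A+L$ and consists of fields with zero tangential traces. If it is nonzero, its complexification contains an eigenvector $(y,z)$. After extension by zero,
\[
\curl z=(\varsigma-\sigma_0)y,\qquad\curl y=-\varsigma z\qquad\text{in }\R^3
\]
for some $\varsigma\in\mathbb C$. Both $\curl y$ and $\curl z$ are then $L^2(\R^3)$ solutions of $\Delta\zeta=\varsigma(\varsigma-\sigma_0)\zeta$, so they vanish by the Fourier transform. Lemma \ref{proj} gives $y=Py=0$ and $z=Pz=0$. This contradiction proves \eqref{kernel}.

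Suppose next that $\Psi_{T_1}w=\Psi_{T_1}Kw=0$, where $w=(y,z)$. By \eqref{kernel}, $z=0$ and $Py=Pa^\top y=Pb^\top y=0$. Lemma \ref{proj} and \eqref{carl1} give $y=0$. The compact term in \eqref{twoineq} can therefore be removed: a normalized sequence along which both observations tend to zero would tend weakly to zero, contradicting \eqref{twoineq}. Thus
\[
\varepsilon\|w\|\le C\big(\|\Psi_{T_1}w\|+\|\Psi_{T_1}\varepsilon Kw\|\big),\qquad w\in\cH,\ 0<\varepsilon\le1.
\]
The estimates \eqref{back}, \eqref{forward}, \eqref{chaos} and the case $k=0$ of \eqref{means} hold for $\varepsilon K$ with constants independent of $\varepsilon\in(0,1]$. Combining them with the last inequality gives \eqref{obsineq} with constant $C\varepsilon^{-2}$. The triple $(X,F,U)$ in \eqref{riesz} can be chosen with the same norm as the functional it represents. Hence $\mathcal C(\varepsilon)\le C\varepsilon^{-1}$.
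\end{proof}

\begin{thebibliography}{99}

\bibitem{BLR} C. Bardos, G. Lebeau and J. Rauch, Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary, \emph{SIAM J. Control Optim.} 30 (1992), 1024--1065.

\bibitem{BBCD} F. Ben Belgacem, C. Bernardi, M. Costabel and M. Dauge, Un r\'esultat de densit\'e pour les \'equations de Maxwell, \emph{C. R. Acad. Sci. Paris S\'er. I} 324 (1997), 731--736.

\bibitem{CD} M. Costabel and M. Dauge, Un r\'esultat de densit\'e pour les \'equations de Maxwell r\'egularis\'ees dans un domaine lipschitzien, \emph{C. R. Acad. Sci. Paris S\'er. I} 327 (1998), 849--854.

\bibitem{EY} M. Eller and M. Yamamoto, A Carleman inequality for the stationary anisotropic Maxwell system, \emph{J. Math. Pures Appl.} 86 (2006), 449--462.

\bibitem{Ge} P. G\'erard, Microlocal defect measures, \emph{Comm. Partial Differential Equations} 16 (1991), 1761--1794.

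\bibitem{Ho} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators III}, Springer, 1985.

\bibitem{IP} O. Yu. Imanuvilov and J.-P. Puel, Global Carleman estimates for weak solutions of elliptic nonhomogeneous Dirichlet problems, \emph{Int. Math. Res. Not.} (2003), no. 16, 883--913.

\bibitem{La} J. E. Lagnese, Exact boundary controllability of Maxwell's equations in a general region, \emph{SIAM J. Control Optim.} 27 (1989), 374--388.

\bibitem{LLWY} Z. Li, Q. L\"u, Y. Wang and H. Yang, Exact controllability for stochastic first-order multi-dimensional hyperbolic systems, arXiv:2601.18270.

\bibitem{LR} S. V. Lototsky and B. L. Rozovskii, Wiener chaos solutions of linear stochastic evolution equations, \emph{Ann. Probab.} 34 (2006), 638--662.

\bibitem{LW1} Q. L\"u and Y. Wang, A unified Kalman-type classification of controllability for linear stochastic systems, arXiv:2610.14975.

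\bibitem{LW2} Q. L\"u and Y. Wang, Controllability of stochastic evolution equations via samplewise deterministic controllability of random-coefficient evolution equations, arXiv:2611.35354.

\bibitem{LZ} Q. L\"u and X. Zhang, \emph{Mathematical Control Theory for Stochastic Partial Differential Equations}, Springer, 2021.

\bibitem{Ni} S. Nicaise, Exact boundary controllability of Maxwell's equations in heterogeneous media and an application to an inverse source problem, \emph{SIAM J. Control Optim.} 38 (2000), 1145--1170.

\bibitem{Pe} S. Peng, Backward stochastic differential equation and exact controllability of stochastic control systems, \emph{Progr. Natur. Sci.} 4 (1994), 274--284.

\bibitem{Ph} K. D. Phung, Contr\^ole et stabilisation d'ondes \'electromagn\'etiques, \emph{ESAIM Control Optim. Calc. Var.} 5 (2000), 87--137.

\bibitem{SWY} L. Sun, X. Wang and Y. Yu, Exact controllability of the stochastic Maxwell equation: theory and numerical simulation, arXiv:2605.25932.

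\bibitem{Ta} L. Tartar, H-measures, a new approach for studying homogenisation, oscillations and concentration effects in partial differential equations, \emph{Proc. Roy. Soc. Edinburgh Sect. A} 115 (1990), 193--230.

\bibitem{TW} M. Tucsnak and G. Weiss, \emph{Observation and Control for Operator Semigroups}, Birkh\"auser, 2009.

\bibitem{Ve} S. Vessella, Notes on unique continuation properties for partial differential equations -- Introduction to the stability estimates for inverse problems, arXiv:2305.04765.

\end{thebibliography}

\end{document}
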